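# One Curve, Two Tasks: Testing–Learning Scaling in Convex Models

Claude

*Autonomous unpublished manuscript*

## Abstract

How much cheaper can it be to test a model than to learn it? In the classical examples, a class that takes $N$ samples to learn to accuracy $\varepsilon$ takes about $\sqrt N/\varepsilon$ samples to test. Gerber and Polyanskiy drew attention to this relation, and Jia and Polyanskiy proved its lower bound for orthosymmetric convex sets in Gaussian noise. We remove orthosymmetry. If a bounded convex set of Gaussian means can be tested at separation $\varepsilon$ with $m$ samples, then it can be learned to accuracy $\sqrt2\,\varepsilon$ with $320\,\varepsilon^2m^2$ samples. The same law holds for convex density classes with bounded likelihood ratios, and it extends to likelihood-free testing. The proof carries the water-filling curve $\sum_i\min\{q_i,\tau\}$ of Yang and Li from boxes to arbitrary convex sets. Without bounded likelihood ratios the law fails, and we determine what replaces it. Among convex classes on $k$ letters that can be tested in total variation with $m$ samples, the largest learning cost has order $\varepsilon m^2\log(2+k/(\varepsilon m)^2)$, for $1\lesssim\varepsilon m\le\sqrt k$.

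## 1 Introduction

Checking a proposed model takes fewer observations than finding one, because a test can detect a discrepancy without locating it. How large can the saving be? Could a class be very hard to learn although each of its members is easy to check?

Consider a Gaussian mean with $d$ free coordinates. Learning it to accuracy $\varepsilon$ costs about $d/\varepsilon^2$ samples, and testing it costs about $\sqrt d/\varepsilon^2$. Eliminating $d$ leaves
$$
\text{testing cost}\;\asymp\;\frac{\sqrt{\text{learning cost}}}{\varepsilon}.\tag{1.1}
$$
Gerber and Polyanskiy (2024) noted that (1.1) holds across the standard nonparametric classes, which raises the question of how general it is. The upper bound can fail: on $\ell_1$-bodies, testing is harder than (1.1) predicts. Jia and Polyanskiy (2025) proved the lower bound, with logarithmic losses, for compact convex sets that are invariant under coordinate sign changes. To our knowledge, the lower bound has remained open for general convex sets and for general convex classes of distributions.

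The obstacle is the choice of a hard prior. The classical prior gives independent random signs to the coordinates. A general convex set has no coordinates in which this is possible.

We obtain a substitute from the data–memory law of Yang and Li (2026). For a box with coordinate energies $q_i$, they show that the single curve $\sum_i\min\{q_i,\tau\}$ describes two errors. At $\tau=1/n$ it is the error left by $n$ samples. At the water level of a bit allocation it is the error left by compression. This suggests building a prior that is hard for *data* out of the residual left by optimal *compression*.

That residual has a useful property for every source. At water level $\tau$, it is $\tau$-sub-Gaussian in every direction. We therefore define the curve of a convex set as the largest variance of a $\tau$-sub-Gaussian prior on it. On a box this is exactly the curve of Yang and Li.

- **One curve, two tasks.** The curve gives the minimax risk of every bounded convex set up to constants. Its priors prove the lower bound in (1.1), and the corresponding bound for likelihood-free testing, with no symmetry assumption and no logarithms.
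- **Why likelihood ratios matter.** For arbitrary convex classes of distributions, no function of the testing cost and the accuracy bounds the learning cost. On a finite alphabet the missing factor is a single logarithm, which we determine up to constants.

## 2 Related Work

Three lines of work bear on the question. Table 1 lists the nearest results.

**Testing versus estimation.** Minimax testing rates are known for ellipsoids, $\ell_p$-bodies, smooth densities and discrete distributions (Baraud, 2002; Ingster and Suslina, 2003; Paninski, 2008). On orthosymmetric quadratically convex sets, Kolmogorov widths govern both estimation (Donoho et al., 1990) and testing (Neykov, 2023b), and (1.1) follows. Gerber and Polyanskiy (2024) showed for regular classes that likelihood-free testing interpolates between the two tasks. Jia and Polyanskiy (2025) is the closest earlier work.

**Table 1. Nearest results on the testing–learning relation.**

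| Study | Class | Conclusion |
|---|---|---|
| Donoho et al. (1990); Neykov (2023b) | Orthosymmetric quadratically convex means | Both directions of (1.1) |
| Gerber and Polyanskiy (2024) | Smooth densities, Sobolev ellipsoids, bounded discrete laws | (1.1) and the likelihood-free trade-off |
| Jia and Polyanskiy (2025) | Orthosymmetric compact convex means | Lower bound up to logarithms; the upper bound can fail |
| Theorem 3.3 | All bounded convex means; convex density classes with bounded ratios | Lower bound and likelihood-free bound, without logarithms |
| Theorems 4.1 and 4.2 | All convex classes on $k$ letters | Sharp extremal relation in total variation |

**Minimax risk and compression.** Metric entropy determines estimation rates in regular models (Birgé, 1983; Yang and Barron, 1999), including all bounded convex sets of Gaussian means (Neykov, 2023a). A packing makes estimation hard, but its uniform mixture need not be hard to detect. Yang and Li (2026) treat estimation and storage on boxes and do not consider testing. Zadik (2026) compares Bayes risk with the distortion–rate function in order to study Gaussian suprema.

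**Conditioning and decorrelation.** Conditioning on some observations makes the next few nearly independent. This principle underlies correlation rounding (Raghavendra and Tan, 2012) and information-theoretic de Finetti theorems (Berta et al., 2024). We use it in Section 4.

## 3 The Water-Level Curve: Minimax Risk and Testability

### Problem setup

**Two observation models.** Let $\Theta$ be a nonempty bounded convex subset of a separable real Hilbert space $\mathcal H$. One sample has law $P_\theta$ in either of two models.

- In the *Gaussian model*, a sample is $\theta$ plus standard white noise. We set $\kappa=1$.
- In the *density model*, $\mathcal H=L^2(\lambda)$, and each $\theta\in\Theta$ is a probability density with respect to $\lambda$ taking values in $[1,\kappa]$.

Any convex class with pairwise likelihood ratios at most $V$ has the second form with $\kappa=V^2$: take $\lambda$ to be one member divided by $V$. The norm is then equivalent to the Hellinger distance. In both models,
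$$
\frac1{2\kappa}\|\theta-\theta'\|^2\le \mathrm{KL}(P_\theta\|P_{\theta'})\le\frac12\|\theta-\theta'\|^2.\tag{3.1}
$$
For densities this follows from $(x\log x)''=1/x$. Logarithms are natural.

**Learning and testing.** The minimax risk and the learning cost are
$$
R(n)=\inf_{\hat\theta}\sup_{\theta\in\Theta}\mathbb E_\theta\|\hat\theta(X^n)-\theta\|^2,\qquad
N(\varepsilon)=\inf\{n\in\{1,2,\dots\}:R(n)\le\varepsilon^2\}.
$$
Tests may be randomized, and both error probabilities must be at most $1/4$.

We call $\Theta$ *$(\varepsilon,m)$-testable* if, for every $y\in\Theta$, some test based on $m$ samples distinguishes $\theta=y$ from $\{\theta\in\Theta:\|\theta-y\|\ge\varepsilon\}$.

A *likelihood-free test* with parameters $(\varepsilon,n,m)$ receives $n$ simulated samples from each of two unknown points $\theta_0,\theta_1\in\Theta$ with $\|\theta_0-\theta_1\|\ge\varepsilon$. It also receives $m$ real samples from one of them, and must say which.

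**Priors and the curve.** A *prior* is a finitely supported probability measure on $\Theta$. Its variance is $\operatorname{Var}\pi=\mathbb E\|\theta-\mathbb E\theta\|^2$. It is *$\tau$-sub-Gaussian* if
$$
\mathbb E\,e^{\langle h,\theta-\mathbb E\theta\rangle}\le e^{\tau\|h\|^2/2}\qquad\text{for all }h\in\mathcal H.
$$
The *water-level curve* of $\Theta$ is
$$
\Phi(\tau)=\sup\{\operatorname{Var}\pi:\ \pi\text{ is a }\tau\text{-sub-Gaussian prior on }\Theta\}.
$$
It is nondecreasing. Contracting a prior toward its mean keeps it inside $\Theta$, so
$$
\Phi(c\tau)\le c\,\Phi(\tau)\qquad(c\ge1).\tag{3.2}
$$

On the box $\prod_i[-\sqrt{q_i},\sqrt{q_i}]$, coordinate $i$ of a $\tau$-sub-Gaussian prior has variance at most $\min\{q_i,\tau\}$. Independent signs attain these bounds on any finite set of coordinates. Hence $\Phi(\tau)=\sum_i\min\{q_i,\tau\}$ for a box.

### 3.1 One Curve Governs Learning on Every Convex Set

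**Lemma 3.1 (Water filling without coordinates).** *Let $\theta\sim\pi$ for a prior $\pi$, and let $\tau>0$. There is a finitely valued $Y\in\Theta$, jointly distributed with $\theta$, such that the law of $\theta$ given $Y=y$ is $\tau$-sub-Gaussian with mean $y$, and*
$$
2\tau\,I(\theta;Y)+\mathbb E\|\theta-Y\|^2\le\operatorname{Var}\pi .
$$

Here $Y$ is an optimal compression of $\theta$ when one nat costs $2\tau$. If the residual had too large an exponential moment in some direction, a new reproduction point in that direction would improve the compression.

**Theorem 3.2 (The curve determines minimax risk).** *In both models, for every integer $n\ge1$,*
$$
\frac14\,\Phi(1/n)\le R(n)\le\frac32\,\kappa^2\,\Phi(16\kappa/n).
$$
*In particular, $R(n)\asymp_\kappa\Phi(1/n)$ by (3.2).*

For the upper bound, we compress the current posterior at a level of order $1/n$. A further $n$ samples recover most of the compressed part, and the remainder has variance at most the value of the curve.

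### 3.2 Why Testing Cannot Save More Than a Square Root

**Theorem 3.3 (Square-root law).** *In either model, let $\operatorname{diam}\Theta>\varepsilon$.*

1. *If $\Theta$ is $(\varepsilon,m)$-testable, then*
$$
\boxed{N(\sqrt2\,\kappa\varepsilon)\le320\,\kappa\,\varepsilon^2m^2.}
$$
2. *If a likelihood-free test with parameters $(\varepsilon,n,m)$ exists, then $m\ge\varepsilon^{-2}$ and*
$$
N(\sqrt2\,\kappa\varepsilon)\le2048\,\kappa\,\varepsilon^2\,n\min\{n,m\}.
$$

If learning costs $N$, Theorem 3.2 supplies a prior with variance about $\varepsilon^2$ at level $\tau\approx1/N$. Observing $m$ samples reveals at most about $m\varepsilon^2$ nats. Each nat moves the posterior mean by at most $2\tau$ in squared norm. A test can notice only a squared displacement of order $1/m$, so it needs $m^2\varepsilon^2\tau\gtrsim1$.

Part 1 is sharp in order for Euclidean balls of radius $2\varepsilon$ in every dimension. Part 2 shows that the trade-off found by Gerber and Polyanskiy is an outer bound for all these convex classes. In particular, a likelihood-free test that uses only $O(\varepsilon^{-2})$ real samples needs, up to constants, enough simulations to learn the model.

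**Corollary 3.4 (Detection at the origin).** *In the Gaussian model, suppose $\Theta=-\Theta$ and $\operatorname{diam}\Theta>2\varepsilon$. If $m$ samples suffice to test $\theta=0$ against $\{\theta\in\Theta:\|\theta\|\ge\varepsilon\}$, then $N(2\sqrt2\,\varepsilon)\le1280\,\varepsilon^2m^2$.*

Appendices B and C contain the proofs.

## 4 Unbounded Likelihood Ratios and Alphabet Scaling

Now let $\mathcal P$ be any convex class of distributions on $k$ letters. Distances, diameters and testability refer to total variation. Let $N_{\rm TV}(\varepsilon)$ be the least $n\ge1$ for which some estimator satisfies $\mathbb E_P\mathrm{TV}(\hat P,P)\le\varepsilon$ for all $P\in\mathcal P$. Put
$$
\Lambda=\log\Bigl(2+\frac{k}{(\varepsilon m)^2}\Bigr).
$$

**From tests to a learner.** Yang and Li differentiate their curve to count the coordinates above a given resolution. The slope remains informative when there are no coordinates. Where the Bayes cross-entropy curve is flat, the next few samples look like independent draws from the posterior mean. A test for that mean then rarely rejects, so the mean must already be accurate.

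**Theorem 4.1 (Testable convex classes are learnable).** *There is an absolute constant $C$ such that every convex $(\varepsilon,m)$-testable class on $k$ letters with diameter greater than $\varepsilon$ satisfies*
$$
N_{\rm TV}(30\varepsilon)\le C\,\varepsilon m^2\Lambda .
$$

**A matching class.** Let $S$ be a symmetric binary matrix. Two observations $(u,Su)$ and $(v,Sv)$ can be checked against each other, because both determine $u^\top Sv$. Learning $S$ takes as many observations as it has rows. Many independent copies of this example attain the bound.

**Theorem 4.2 (The bound is attained).** *For every $A\ge1$ there are $c_A,C_A>0$ with the following property. If $0<\varepsilon\le1/(33A)$ and $C_A\le\varepsilon m\le\sqrt k$, then some convex $(\varepsilon,m)$-testable class on $k$ letters satisfies*
$$
N_{\rm TV}(A\varepsilon)\ge c_A\,\varepsilon m^2\Lambda .
$$

With $A=30$ the two theorems match. If $\varepsilon$ and $m$ are fixed and $k$ grows, the testing cost stays bounded while the learning cost diverges. Appendix D contains both proofs.

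## 5 Conclusion

Optimal compression leaves a sub-Gaussian residual for every source. This extends the water-filling curve from boxes to convex sets, where it determines the minimax risk and supplies priors that are hard to detect. The square-root lower bound therefore needs only convexity when divergence is comparable to squared distance. On an unrestricted finite alphabet, one observation can carry many nats, and the extremal relation in total variation is $\varepsilon m^2\Lambda$.

# APPENDIX

## A Scope, Assumptions, and Borrowed Ingredients

**What is determined.** The theorems give the largest learning cost compatible with a given testing cost. They do not compute the testing cost of an individual class, which can exceed the lower bound. The constants are not optimized.

**Convexity is needed.** In the Gaussian model, take $\Theta=\{4\varepsilon e_1,\dots,4\varepsilon e_d\}$. Each member can be tested through its own coordinate with $O(\varepsilon^{-2})$ samples. By Fano's inequality, $N(\sqrt2\varepsilon)\gtrsim\varepsilon^{-2}\log d$ for large $d$.

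**Some control of likelihood ratios is needed.** The Hellinger distance $H=(\int(\sqrt p-\sqrt q)^2)^{1/2}$ satisfies $H^2/2\le\mathrm{TV}\le H$. Fix $B\ge1$ and $h\le1/(33B)$. Apply Theorem 4.2 with $\varepsilon=h^2/2$, $A=2B/h$, a fixed $m$, and $k\to\infty$. The resulting convex classes have bounded testing cost at Hellinger separation $h$ and unbounded learning cost at Hellinger accuracy $Bh$.

**Borrowed ingredients.**

- The curve for boxes, and its two readings through data and compression, are from Yang and Li (2026). We use none of their theorems as a black box.
- The optimality condition in Lemma 3.1 is classical (Blahut, 1972; Lindsay, 1983). Its consequence for conditional covariances is familiar from deterministic annealing (Rose, 1994). We read the full condition as a sub-Gaussian bound.
- Bounding information by description length plus approximation error follows Yang and Barron (1999).
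- Lemma B.2 is the Donsker–Varadhan argument, as used by Russo and Zou (2016).
- The telescoping in Appendix D.1 is the decorrelation argument cited in Section 2.
- The symmetric-matrix check in Theorem 4.2 is the mechanism of Blom's (1984) key distribution scheme.

**Two cited theorems.** The first is the minimax theorem of Fan (1953). Let $\mathcal D$ be a compact convex subset of a Hausdorff topological vector space, and let $L(\cdot,\theta)$ be real-valued, convex and lower semicontinuous for each $\theta$. Then
$$
\min_{\mathcal D}\sup_\theta L=\sup_\pi\min_{\mathcal D}\mathbb E_\pi L,
$$
where $\pi$ ranges over finitely supported probability measures.

The second is the I–MMSE identity (Guo et al., 2005). For a bounded finite-dimensional $\theta$ and an independent standard Gaussian $W$,
$$
I(\theta;\sqrt n\,\theta+W)=\frac12\int_0^n\mathbb E\bigl\|\theta-\mathbb E[\theta\mid\sqrt t\,\theta+W]\bigr\|^2dt .
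$$

## B Proofs for the Water-Level Curve

We prove the compression lemma, then two information bounds, and then the risk formula.

### B.1 Proof of Lemma 3.1

Let $K\subseteq\Theta$ be the convex hull of the support of $\pi$. It is compact. For a probability measure $\nu$ on $K$, put
$$
Z_\nu(\theta)=\int e^{-\|\theta-y\|^2/(2\tau)}\,\nu(dy).
$$
The vectors $(Z_\nu(\theta))_{\theta\in\operatorname{supp}\pi}$ form the convex hull of a compact set in finite dimension. Hence some finitely supported $\nu$ maximizes $\mathbb E_\pi\log Z_\nu(\theta)$. Define
$$
G(y)=\mathbb E_\pi\frac{e^{-\|\theta-y\|^2/(2\tau)}}{Z_\nu(\theta)},\qquad y\in\mathcal H.
$$
Differentiating the objective along $(1-s)\nu+s\delta_y$ at $s=0$ gives $G\le1$ on $K$. Projection onto $K$ does not increase the distance to any point of $K$, so $G\le1$ on all of $\mathcal H$. Since $\int G\,d\nu=1$, we have $G=1$ on the support of $\nu$.

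Give the pair $(\theta,y)$ the probability
$$
\pi(\theta)\,\nu(y)\,\frac{e^{-\|\theta-y\|^2/(2\tau)}}{Z_\nu(\theta)}.
$$
The marginals are $\pi$ and $\nu$. Expanding $\|\theta-y-\tau h\|^2$ gives, for every $h$,
$$
\mathbb E\bigl[e^{\langle h,\theta-y\rangle-\tau\|h\|^2/2}\mid Y=y\bigr]=G(y+\tau h)\le1 .
$$
The first-order term at $h=0$ shows that the conditional mean is $y$. The display is then the sub-Gaussian bound. Finally,
$$
I(\theta;Y)+\frac{\mathbb E\|\theta-Y\|^2}{2\tau}=-\mathbb E_\pi\log Z_\nu(\theta)\le\frac{\operatorname{Var}\pi}{2\tau},
$$
by comparing $\nu$ with the point mass at $\mathbb E\theta$. ∎

### B.2 Two information bounds

For a prior $\pi$, let $M_n=\mathbb E_\pi P_\theta^{n}$ be the marginal law of $n$ samples. Let $\hat\theta_n$ be the posterior mean, and let $v_\pi(n)=\mathbb E\|\theta-\hat\theta_n\|^2$ be the Bayes risk. In the Gaussian model we allow real $n>0$, meaning the observation $\sqrt n\,\theta+W$.

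**Lemma B.1 (Information and posterior means).** *For every $y\in\Theta$ and all sample sizes $n,a,b$,*
$$
\frac n{2\kappa}v_\pi(n)\le I(\theta;X^n)\le\frac n2\,\mathbb E\|\theta-y\|^2,\tag{B.1}
$$
$$
\mathrm{KL}(M_{a+b}\,\|\,M_a\otimes P_y^{b})\le\frac b2\,\mathbb E\|\hat\theta_{a+b}-y\|^2.\tag{B.2}
$$

*Proof.* The upper bound in (B.1) follows from $I(\theta;X^n)\le\mathbb E\,\mathrm{KL}(P_\theta^n\|P_y^n)$ and (3.1). For the other two bounds, note that $v_\pi$ is nonincreasing, so
$$
\mathbb E\|\hat\theta_t-y\|^2=\mathbb E\|\theta-y\|^2-v_\pi(t)
$$
is nondecreasing in $t$.

In the Gaussian model, only the finite-dimensional span of $y$ and the support of $\pi$ matters. The I–MMSE identity gives $I(\theta;X^n)=\frac12\int_0^nv_\pi(t)\,dt$. The left side of (B.2) equals
$$
\frac b2\mathbb E\|\theta-y\|^2-\bigl[I(\theta;X^{a+b})-I(\theta;X^a)\bigr]=\frac12\int_a^{a+b}\mathbb E\|\hat\theta_t-y\|^2dt .
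$$
Monotonicity gives both bounds.

In the density model, $\hat\theta_t\in\Theta$ is the predictive density of $X_{t+1}$. By the chain rule,
$$
I(\theta;X^n)=\sum_{t=0}^{n-1}\mathbb E\,\mathrm{KL}(P_\theta\|P_{\hat\theta_t}),\qquad
\mathrm{KL}(M_{a+b}\|M_a\otimes P_y^b)=\sum_{t=a}^{a+b-1}\mathbb E\,\mathrm{KL}(P_{\hat\theta_t}\|P_y).
$$
Apply (3.1) and monotonicity. ∎

**Lemma B.2 (The price of moving the mean).** *Suppose $\mathbb E_\pi e^{\langle h,\theta-y\rangle}\le e^{c+\tau\|h\|^2/2}$ for all $h$. Then*
$$
\mathbb E\|\hat\theta_n-y\|^2\le2\tau\bigl(I(\theta;X^n)+c\bigr).
$$

*Proof.* Let $\pi'$ be a posterior, with mean $\hat\theta_n$. The Donsker–Varadhan inequality gives
$$
\langle h,\hat\theta_n-y\rangle\le\mathrm{KL}(\pi'\|\pi)+c+\tau\|h\|^2/2 .
$$
Take $h=(\hat\theta_n-y)/\tau$ and average over the data. ∎

### B.3 Proof of Theorem 3.2

**Step 1: lower bound.** Let $\pi$ be $\tau$-sub-Gaussian with mean $y$, where $\tau=1/(2n)$. Lemma B.2 and (B.1) give
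$$
\operatorname{Var}\pi-v_\pi(n)=\mathbb E\|\hat\theta_n-y\|^2\le\tau n\operatorname{Var}\pi=\tfrac12\operatorname{Var}\pi .
$$
Hence $R(n)\ge\frac12\Phi(1/(2n))\ge\frac14\Phi(1/n)$, by (3.2).

**Step 2: one batch of samples.** Let $\pi$ be any prior, and apply Lemma 3.1 with $\tau=4\kappa/n$. Put $D=\mathbb E\|\theta-Y\|^2$. This is an average of variances of $\tau$-sub-Gaussian priors, so $D\le\Phi(\tau)$.

Draw $X^n$ independently of $Y$ given $\theta$. Data processing, and (B.1) applied conditionally on $Y$, give
$$
I(\theta;X^n)\le I(\theta;Y)+I(\theta;X^n\mid Y)\le\frac{\operatorname{Var}\pi-D}{2\tau}+\frac n2D .
$$
The lower bound in (B.1) now yields
$$
v_\pi(n)\le\tfrac14\operatorname{Var}\pi+(\kappa-\tfrac14)\,\Phi(4\kappa/n).
$$
Apply this inequality to the posterior after a first batch of $n$ samples, and average over that batch:
$$
v_\pi(2n)\le\tfrac14v_\pi(n)+(\kappa-\tfrac14)\,\Phi(4\kappa/n).\tag{B.3}
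$$

**Step 3: doubling.** Put $c=2\kappa-\frac12$. We claim that
$$
v_\pi(n)\le c\,\Phi(8\kappa/n)\qquad\text{for }n=2^j,
$$
where $j\in\mathbb Z$ in the Gaussian model and $j\ge0$ in the density model.

By Hoeffding's lemma, every prior is sub-Gaussian at level $(\operatorname{diam}\Theta)^2/4$. The claim therefore holds whenever $8\kappa/n$ is at least this level. In the Gaussian model this covers all sufficiently negative $j$. In the density model it covers $n=1$, because $\|\theta-\theta'\|^2\le\kappa\int|\theta-\theta'|\,d\lambda\le2\kappa$.

If the claim holds at $n$, then (B.3) and (3.2) give
$$
v_\pi(2n)\le\bigl(\tfrac c2+\kappa-\tfrac14\bigr)\Phi(4\kappa/n)=c\,\Phi\bigl(8\kappa/(2n)\bigr).
$$
This proves the claim. Round a general $n\ge1$ down to a power of two and use $c\le\frac32\kappa^2$. We obtain $v_\pi(n)\le\frac32\kappa^2\Phi(16\kappa/n)$ for every prior.

**Step 4: from Bayes to minimax risk.** Fix $\theta_*\in\Theta$. All the laws $P_\theta^n$ are equivalent to $P_{\theta_*}^n$. Estimators with values in $\overline\Theta$ form a bounded, closed, convex subset of $L^2(P_{\theta_*}^n;\mathcal H)$, which is therefore weakly compact. On this set each risk is convex, and it is norm continuous because the loss is bounded. Each risk is thus weakly lower semicontinuous. The minimax theorem gives $R(n)\le\sup_\pi v_\pi(n)$. ∎

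## C Proof of the Square-Root Law

If a test separates two laws with both errors at most $1/4$, then their total variation distance is at least $1/2$. By data processing, their KL divergence is at least $\frac12\log3>\frac12$.

**Step 1: two-point bounds.** By convexity, $\Theta$ contains points $\theta,y$ at distance exactly $\varepsilon$. In either testing problem, (3.1) gives
$$
m\varepsilon^2\ge\log3 .\tag{C.1}
$$
For a likelihood-free test, also let the real samples come from $y$, and compare $(\theta_0,\theta_1)=(y,\theta)$ with $(\theta,y)$. This gives
$$
n\varepsilon^2\ge\tfrac12\log3 .\tag{C.2}
$$
Write $N=N(\sqrt2\kappa\varepsilon)$. These bounds prove the theorem if $N=1$. Otherwise fix an integer $1\le t<N$ and put $\tau=16\kappa/t$.

**Step 2: a hard prior.** Since $R(t)>2\kappa^2\varepsilon^2$, Theorem 3.2 gives a $\tau$-sub-Gaussian prior with variance greater than $\frac43\varepsilon^2$. Let $y\in\Theta$ be its mean. For $j\ge0$, let $p_j$ be the probability of the shell
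$$
2^j\varepsilon\le\|\theta-y\|<2^{j+1}\varepsilon .
$$
Then $\frac43<1+\sum_j4^{j+1}p_j$, that is, $\sum_j4^jp_j>\frac1{12}=\sum_j2^{-j}/24$. So $p_j>8^{-j}/24$ for some $j$.

Condition on that shell, and let $\pi$ be the law of $y+2^{-j}(\theta-y)$. By convexity, $\pi$ is a prior on $\Theta$. Under $\pi$ we have $\varepsilon\le\|\theta-y\|<2\varepsilon$ and
$$
\mathbb E_\pi e^{\langle h,\theta-y\rangle}\le24\cdot8^j\,e^{4^{-j}\tau\|h\|^2/2}.
$$
Note that $4^{-j}\log(24\cdot8^j)\le\log24\le3\log3$. Also, (B.1) gives $I(\theta;X^{a+b})\le2(a+b)\varepsilon^2$. Combining Lemma B.2 with (B.2),
$$
\mathrm{KL}(M_{a+b}\,\|\,M_a\otimes P_y^b)\le b\,\tau\bigl(2(a+b)\varepsilon^2+3\log3\bigr).\tag{C.3}
$$

**Step 3: testing a specified point.** The test for $y$ separates $M_m$ from $P_y^m$. Take $a=0$ and $b=m$ in (C.3), and use (C.1):
$$
\tfrac12\le5\tau m^2\varepsilon^2 .
$$
Thus $t\le160\kappa\varepsilon^2m^2$ for every integer $1\le t<N$. In particular $N$ is finite. Taking $t=N-1\ge N/2$ proves part 1.

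**Step 4: likelihood-free testing.** First take $(\theta_0,\theta_1)=(\theta,y)$ with $\theta\sim\pi$. The simulations from $y$ have the same law under both hypotheses and are independent of the other samples. So the test separates $M_{n+m}$ from $M_n\otimes P_y^m$. By (C.3) and (C.1),
$$
\tfrac12\le5\tau m(n+m)\varepsilon^2 .
$$
If $m\le n$, this gives $1\le20\tau nm\varepsilon^2$.

Next let the real samples come from $y$, and compare $(\theta_0,\theta_1)=(y,\theta)$ with $(\theta,y)$. The test separates $P_y^n\otimes M_n$ from $M_n\otimes P_y^n$. By the triangle inequality, $\mathrm{TV}(M_n,P_y^n)\ge1/4$. Pinsker's inequality, (C.3) and (C.2) give
$$
\tfrac18\le\mathrm{KL}(M_n\|P_y^n)\le8\tau n^2\varepsilon^2 .
$$
In all cases, $1\le64\tau\varepsilon^2n\min\{n,m\}$. Equivalently, $t\le1024\kappa\varepsilon^2n\min\{n,m\}$. Part 2 follows as in Step 3. ∎

**Proof of Corollary 3.4.** Let $y,\theta\in\Theta$. Symmetry and convexity give $(\theta-y)/2\in\Theta$. From a sample $X\sim P_\theta$, form $(X-y)/2$ and add independent white noise of variance $3/4$. The result has law $P_{(\theta-y)/2}$. A test for the origin therefore makes $\Theta$ $(2\varepsilon,m)$-testable. Apply Theorem 3.3. ∎

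## D Proofs for Finite Alphabets

### D.1 Proof of Theorem 4.1

The class contains $P,Q$ at distance exactly $\varepsilon$. Since $\mathrm{TV}(P^m,Q^m)\le m\varepsilon$, testability forces $\varepsilon m\ge1/2$. In Steps 1–3, fix $\rho\in[2\varepsilon,2]$.

**Step 1: tests at coarser scales.** A majority vote reduces both errors to $1/40$ using $c_0m$ samples, where $c_0\ge1$ is an absolute integer. To test $Q$ at separation $\rho/2$, run this test on
$$
P'=(1-s)Q+sP,\qquad s=2\varepsilon/\rho .
$$
This law lies in $\mathcal P$, and $\mathrm{TV}(P',Q)=s\,\mathrm{TV}(P,Q)$. Simulating the required samples of $P'$ consumes a $\mathrm{Binomial}(c_0m,s)$ number of samples of $P$. By Markov's inequality, this number exceeds $40c_0ms$ with probability at most $1/40$. Hence every $Q\in\mathcal P$ can be tested at separation $\rho/2$, with errors at most $1/20$, using
$$
j=\lceil80c_0\,\varepsilon m/\rho\rceil
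$$
samples. Note that $\max\{1,\varepsilon m\}\le\rho j\le160c_0\,\varepsilon m$.

**Step 2: compression bounds the height of the learning curve.** Fix any distribution $P_0$ on the alphabet. Put $\delta=6\rho$ and
$$
\mathcal K=\{P\in\mathcal P:\mathrm{TV}(P,P_0)\le\delta\}.
$$
Suppose $\mathcal K$ is nonempty, and draw $P$ from a finitely supported prior on it. Let $Q_t\in\mathcal K$ be the posterior mean after $t$ samples, and let $r(t)=\mathbb E\,\mathrm{KL}(P\|Q_t)$. Conditioning on $X^{t+i}$ gives
$$
r(t)-r(t+i)=\mathbb E\,\mathrm{KL}(Q_{t+i}\|Q_t)\ge0 .\tag{D.1}
$$
Therefore $t\,r(t)\le\sum_{i<t}r(i)=I(P;X^t)$.

For $t\ge1$, put $L=\log(1+k/(\delta t))$. Compress $P$ to the vector
$$
g(x)=\frac{\lfloor t\,(P(x)-P_0(x))_+\rfloor}{t}.
$$
The vector $tg$ has nonnegative integer entries with sum at most $\delta t$. Hence the entropy of $g$ is at most
$$
\log\binom{k+\lfloor\delta t\rfloor}{k}\le\delta t(1+L).
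$$
Let $w=P_0+g+\delta/k$, and let $\bar w$ be its normalization. The total mass of $w$ is at most $1+2\delta$. Moreover $P/w\le e^L$ and $\sum_x(P-w)_+\le\delta$. Where $P>w$, we have $P\log(P/w)\le(P-w)(1+\log(P/w))$. Thus
$$
\mathrm{KL}(P\|\bar w)\le2\delta+\delta(1+L).
$$
The information $I(P;X^t)$ is at most the entropy of $g$ plus $t\,\mathbb E\,\mathrm{KL}(P\|\bar w)$. We conclude that $r(t)\le\delta(4+2L)$.

Take $t_0=\lceil\rho j^2\rceil$. Then $\delta t_0\ge(\varepsilon m)^2$, so $L\le\Lambda$ at $t=t_0$. Since $\Lambda\ge\log2$,
$$
r(t_0)\le r_*:=50\rho\Lambda .
$$

**Step 3: a flat stretch gives a local learner.** Consider the times $t=t_0+ij$ for $0\le i\le\lfloor50jr_*\rfloor$. The corresponding drops $r(t)-r(t+j)$ sum to at most $r_*$. At one of these times the drop is at most $1/(50j)$. Fix that $t$.

Let $M$ be the conditional law of the next $j$ samples given $X^t$. The chain rule and (D.1) give
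$$
\mathbb E\,\mathrm{KL}(M\|Q_t^{\,j})=\sum_{i=0}^{j-1}\bigl(r(t)-r(t+i)\bigr)\le\frac1{50}.
$$
By the inequalities of Pinsker and Jensen, $\mathbb E\,\mathrm{TV}(M,Q_t^j)\le1/10$.

Let $p$ be the posterior probability that $\mathrm{TV}(P,Q_t)\ge\rho/2$. The test for $Q_t$ from Step 1 rejects with probability at most $1/20$ under $Q_t^j$, and at least $p-1/20$ under $M$. Hence $p\le\mathrm{TV}(M,Q_t^j)+1/10$, and $\mathbb Ep\le1/5$.

Round $Q_t$ to a fixed finite $\varepsilon$-net of the probability simplex. The result is within $\rho$ of $P$ with probability at least $4/5$. It uses at most
$$
n_\rho=t_0+\lfloor50j^2r_*\rfloor\le C'\varepsilon^2m^2\Lambda/\rho
$$
samples, where $C'$ is absolute. The number $n_\rho$ does not depend on the prior.

The sample space and the net are finite, so the randomized rules form a compact convex set. By the minimax theorem, a single rule using $n_\rho$ samples is within $\rho$ of $P$ with probability at least $4/5$ for every $P\in\mathcal K$.

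**Step 4: refining across scales.** Let $\rho_l=2^{l+1}\varepsilon$, and let $l_*$ be the largest index with $\rho_{l_*}\le2$. Start from any centre in the net. It is within $6\rho_{l_*}$ of $P$. For $l=l_*,\dots,0$, do the following with fresh samples.

1. Run the local rule for the current centre and $\rho_l$ independently $8(l+1)$ times.
2. Select an output that is within $2\rho_l$ of more than half of the outputs.
3. Make it the new centre if it is within $9\rho_l$ of the current one.

If any of these operations is impossible, keep the current centre.

Suppose stage $l$ starts within $6\rho_l$ of $P$. By Hoeffding's inequality, more than half of the outputs are within $\rho_l$ of $P$, except with probability $e^{-1.44(l+1)}\le4^{-l-1}$. In that event the selected output is within $3\rho_l=6\rho_{l-1}$ of $P$, and it is accepted.

If no stage fails, the final error is at most $3\rho_0$. If the first failure occurs at stage $l$, the final error is at most $6\rho_l+9\sum_{i\le l}\rho_i\le24\rho_l$. The expected error is therefore at most
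$$
3\rho_0+\sum_{l\ge0}24\rho_l\,4^{-l-1}=30\varepsilon .
$$
The total number of samples is $\sum_l8(l+1)n_{\rho_l}\le C\varepsilon m^2\Lambda$. ∎

### D.2 Proof of Theorem 4.2

**Step 1: the class.** Fix integers $J,d\ge1$, and put $a=32A\varepsilon$. Let $S=(S_1,\dots,S_J)$ be symmetric $d\times d$ matrices over $\mathbb F_2$. To sample from $P_S$, draw $i\in\{1,\dots,J\}$ and $u,v\in\mathbb F_2^d$ independently and uniformly. Then output

- the *bit sample* $(i,u,v,u^\top S_iv)$ with probability $a$;
- the *vector sample* $(i,u,S_iu)$ with probability $\varepsilon/2$;
- a blank symbol otherwise.

These probabilities are valid because $\varepsilon\le1/(33A)$. The alphabet has $1+3J4^d\le J4^{d+1}$ letters. Let $\mathcal P$ be the convex hull of the laws $P_S$. For a mixture $P=\mathbb E_{S\sim\alpha}P_S$, define
$$
f_P(i,u,v)=\mathbb E_{S\sim\alpha}(-1)^{u^\top S_iv}.
$$
This function is determined by $P$, and it is symmetric in $u$ and $v$. Its norms below refer to the uniform distribution on $(i,u,v)$.

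**Step 2: testing is cheap.** The vector samples have total mass $\varepsilon/2$, so
$$
\mathrm{TV}(P,Q)\le\frac a2\|f_P-f_Q\|_1+\frac\varepsilon2 .
$$
Thus $\mathrm{TV}(P,Q)\ge\varepsilon$ implies $\|f_P-f_Q\|_2\ge\gamma:=1/(32A)$.

Fix the null $Q$. For vector samples $x=(i,u,b)$ and $x'=(i',u',b')$, define
$$
h(x,x')=J\,\mathbf 1\{i=i'\}\bigl[(-1)^{b\cdot u'}-f_Q(i,u,u')\bigr]\bigl[(-1)^{b'\cdot u}-f_Q(i,u,u')\bigr].
$$
Let $x,x'$ be independent vector samples from $P$. Given $i=i'$, $u$ and $u'$, the two brackets are independent. By symmetry of the matrices, each has mean $(f_P-f_Q)(i,u,u')$. Each is at most $2$ in absolute value. Therefore
$$
\mathbb Eh=\|f_P-f_Q\|_2^2,\qquad\bigl|\mathbb E[h\mid x]\bigr|\le4,\qquad\mathbb Eh^2\le16J .
$$

Average $h$ over all pairs among $s\ge2$ vector samples. The variance formula for U-statistics bounds the variance of this average by $64/s+64J/s^2$. Take $s=\lceil4096\sqrt J\gamma^{-4}\rceil$, and reject when the average exceeds $\gamma^2/2$. By Chebyshev's inequality, both errors are at most $1/8$.

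If $m\ge32s/\varepsilon$, the number of vector samples among $m$ samples is binomial with mean at least $16s$. By Chebyshev's inequality again, it is at least $s$ with probability at least $7/8$. Hence there is $C_A\ge4$ such that $\mathcal P$ is $(\varepsilon,m)$-testable whenever $\varepsilon m\ge C_A\sqrt J$.

**Step 3: learning is expensive.** Draw $S$ uniformly, and observe $n\le Jd/(4a)$ samples from $P_S$. For each $i$, the expected number of non-blank samples with index $i$ is at most $2na/J\le d/2$. With probability at least $1/2$, there are fewer than $d$ of them. In that event some $z\ne0$ satisfies $z\cdot u=0$ for every vector $u$ observed with index $i$.

Replacing $S_i$ by $S_i+zz^\top$ then changes no observation, so it preserves the posterior. It flips $u^\top S_iv$ whenever $z\cdot u=z\cdot v=1$, which holds for one quarter of all pairs $(u,v)$.

For each such pair, the masses of the two corresponding bit letters are $(\mu,0)$ or $(0,\mu)$ with equal posterior probability, where $\mu=a/(J4^d)$. Any estimate has expected $\ell_1$ error at least $\mu$ on these two letters. Summing over $i,u,v$ gives
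$$
\mathbb E\,\mathrm{TV}(\hat P,P_S)\ge\frac12\cdot\frac12\cdot\frac14\cdot a=2A\varepsilon .
$$
Therefore $N_{\rm TV}(A\varepsilon)>Jd/(128A\varepsilon)$.

**Step 4: choosing the parameters.** Take $J=\lfloor(\varepsilon m/C_A)^2\rfloor$. Then $J\ge\frac12(\varepsilon m/C_A)^2$, and $16J\le(\varepsilon m)^2\le k$. Let $d\ge1$ be the largest integer with $J4^{d+1}\le k$. The class fits on $k$ letters, and it is $(\varepsilon,m)$-testable by Step 2.

Maximality of $d$ gives $k/(\varepsilon m)^2\le k/(16J)<4^d$. Hence $\Lambda\le\log(2+4^d)\le2d$. Step 3 now yields
$$
N_{\rm TV}(A\varepsilon)\ge\frac{\varepsilon m^2\Lambda}{512\,A\,C_A^2}.
$$
∎
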